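\documentclass[10pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\btau}{\bar\tau}

\title{Mesh Dependence of Interior Point Methods\\ for Optimal Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of Newton steps that interior point (IP) methods take on an optimal design problem when a fixed regular model with $d$ factors is discretized on a grid of $n$ points. For the logarithmic barrier, the answer depends on $d$. With one factor, the number of steps needed for a given accuracy is bounded independently of $n$. With two or more factors, unless an explicit integral vanishes, path-following methods need $\Omega(n^{1/d})$ steps to reach a fixed accuracy, in any fixed wide neighborhood and with any stepsize rule. (Logarithmic factors are lost in one borderline case.) Poisson regression is an example. On a four-factor exponential model, the usual long-step method needs $\Omega(n^{3/4})$ steps. We also show that the barrier is the cause: with a suitable power in place of the logarithm, $O(\log^3(1/\eps))$ Newton steps give accuracy $\eps$ on all sufficiently fine grids, in every dimension.
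\end{abstract}

\section{Introduction}\label{intro}

We consider optimal experimental design for a regression model with $d$ factors. The factors range over $T=[0,1]^d$, and an observation at $t\in T$ has an $m\times m$ positive semidefinite information matrix $A(t)$. In computations, $T$ is replaced by the grid
\[
\cX=\{0,h,2h,\ldots,1\}^d,\qquad h=1/N,\qquad n=|\cX|=(N+1)^d .
\]
Let $\Omega$ be the set of probability vectors on $\cX$, and put $\cM(w)=\sum_{t\in\cX}w_tA(t)$. The problem is
\begin{equation}\label{design}
\Phi^*_N:=\min\{\Phi(\cM(w)):\ w\in\Omega,\ \cM(w)\succ0\}.
\end{equation}
The main examples of $\Phi$, for an invertible matrix $K$ and $p<0$, are
\begin{enumerate}[(i)]
\item the A-criterion $\tr(K^TX^{-1}K)$;
\item the D-criterion $\log\det(K^TX^{-1}K)$;
\item the $p$th mean criterion $\tr((K^TX^{-1}K)^{-p})$.
\end{enumerate}

Lu and Pong \cite{LP} solved \eqref{design} by Newton's method with a logarithmic barrier on the weights. They proved convergence and showed that, for fixed $m$, a Newton step costs $O(n)$ operations. They did not bound the number of steps. Their running times are roughly proportional to $n$ for $10^4\le n\le10^5$, and are usually far below those of the multiplicative algorithm \cite{STT,Yu}. This suggests that the number of steps does not depend on the grid. General theory, in contrast, gives bounds that grow like $\sqrt n$ (see \cite{VBW} for the D-criterion). Since the grid is only a computational device, one would like to know which behavior prevails as it is refined.

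The same question has long been asked in semi-infinite linear programming. Powell \cite{Pow} and Vanderbei \cite{Van} found examples on which Karmarkar's method and affine scaling behave badly. Todd \cite{Todd} studied which methods have limits under refinement. Tun\c{c}el and Todd \cite{TT} suggested that complexity may be governed by smoothness rather than by $n$, and proved such bounds for some subclasses. Lower bounds for path-following methods are known for families of linear programs built for the purpose. They include the bound $\Omega(n^{1/3})$ of Todd and Ye \cite{TY} for long-step methods, the nearly $\sqrt n$ bound of \cite{DNT}, and the exponential bound of \cite{ABGJ}. Mesh dependence of active set methods was recently analyzed in \cite{PH}.

Here we keep the model fixed, assume that its optimal design on $T$ is nondegenerate, and let $N\to\infty$. We prove the following.
\begin{enumerate}[(a)]
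\item For $d=1$, the logarithmic barrier method reaches accuracy $\eps$ in $O(\min\{\log n,1/\eps\}^2\log(1/\eps))$ Newton steps (Theorem~\ref{upper}).
\item For $d\ge2$, unless a quantity that we call the drift vanishes, path-following methods for the logarithmic barrier need $\Omega(n^{1/d})$ steps to reach a fixed accuracy (Theorem~\ref{lower}). Powers of $\log n$ are lost only if $d=2$ and there is an interior support point.
\item For $d\ge4$ there are models on which long-step primal-dual methods need $\Omega(n^{1/2+1/d})$ steps (Theorem~\ref{long}).
\item For every $d$, a power barrier gives accuracy $\eps$ in $O(\log^3(1/\eps))$ Newton steps on all grids with $h^2\le\eps$ (Theorem~\ref{upper}).
\end{enumerate}
Three of the four design spaces tested in \cite{LP} have one factor, and the fourth has at most $300$ levels per factor. By (b), the favorable scaling seen there does not extend to path following in general.

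The reason for (b) is as follows. On the central path, $w_t=\tau/(ns(t))$, where $\tau$ is the duality gap and $s$ is a smooth function that almost vanishes near the optimal support. If $1/s$ is integrable and $\tau$ is small, these weights can sum to one only by piling up on a few grid points. This is the mechanism behind singular measures in multidimensional maximum entropy estimation \cite{LM,RKL}. We show that the remaining weight pushes the piles away from the optimal support by a distance of order $\tau$, while a Newton step can move them by only $O(h)$.

The idea in (d) of using a stronger barrier to keep a slack function away from zero comes from state-constrained optimal control \cite{Sch}. Other techniques, such as cutting planes \cite{Vai} and adaptively weighted barriers \cite{LS}, are known to avoid polynomial dependence on the number of constraints. The point of (d) is that a fixed separable barrier, with the linear algebra of \cite{LP}, already suffices.

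Section~\ref{sec:reg} states our assumptions. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} treats the lower bounds. Section~\ref{sec:ex} verifies the hypotheses for classical models, and Section~\ref{sec:con} discusses what remains open. The proof of (c) is in the appendix.

\subsection{Notations}

The symmetric $m\times m$ matrices form the space $\cS^m$, with $\ip XY=\tr(XY)$, and $\cS^m_{++}$ is its positive definite cone. Norms are Euclidean unless indicated. Sums without a range run over $\cX$. The letters $c,C$ denote positive constants that depend only on $d$, $A$, $\Phi$ and a parameter $\theta\in(0,1)$ used below. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Throughout, $N$ is assumed to exceed a sufficiently large constant.

An element $\ell=(\lambda,Y_\ell)$ of $\cE:=\Re\times\cS^m$ defines the function $\ell(t)=\lambda+\ip{Y_\ell}{A(t)}$ on $T$. Norms and limits of such elements are taken in $\cE$.

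\section{Regular design problems}\label{sec:reg}

The two assumptions of this section are in force throughout.

\begin{assumption}\label{A1}
The map $A$ is of class $C^2$ and $\int_TA(t)\,dt\succ0$. The function $\Phi$ is of class $C^3$ on $\cS^m_{++}$, has a positive definite Hessian, and tends to infinity along bounded sequences whose smallest eigenvalues tend to zero.
\end{assumption}

Then $\Phi$ has a unique minimizer $M^*\succ0$ on the convex hull of $A(T)$. Put $\Phi^*=\Phi(M^*)$, $Y^*=\nabla\Phi(M^*)$ and $H_*=\nabla^2\Phi(M^*)$. By optimality, the element $s^*\in\cE$ given by $s^*(t)=\ip{Y^*}{A(t)-M^*}$ is nonnegative on $T$.

\begin{assumption}\label{A2}
The function $s^*$ has finitely many zeros $t_1,\ldots,t_J$. The matrices $A(t_j)$ are affinely independent, and $M^*=\sum_jw^*_jA(t_j)$ for positive weights $w_j^*$ of sum one. Let $F_j$ be the face of $T$ that contains $t_j$ in its relative interior. At $t_j$, the Hessian of $s^*$ along $F_j$ is positive definite, and the derivative of $s^*$ is positive in each coordinate direction leading from $F_j$ into $T$.
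\end{assumption}

\begin{remark}
\begin{enumerate}[\rm (a)]
\item Criteria {\rm (i)--(iii)} satisfy Assumption~\ref{A1}. Their Hessians have full rank for invertible $K$ by the rank formulas in \cite[Section~4]{LP}.
\item Assumption~\ref{A2} is the usual nondegeneracy condition of semi-infinite programming. It concerns only the problem on $T$. The discrete problems \eqref{design} may be degenerate.
\end{enumerate}
\end{remark}

Partition $T$ into cells $T_j$ according to the nearest $t_j$. For $u\in\Re^d$ put $g_j(u)=\|u'\|^2+\|u-u'\|$, where $u'$ is the component of $u$ parallel to $F_j$. Write $\nabla'$ for the gradient along $F_j$.

A \emph{pair} $(w,s)$ consists of a positive $w\in\Omega$ and an $s\in\cE$ that is positive on $\cX$. Its moment matrix, gap and residual are
\[
M=\cM(w),\qquad \tau=\sum w_ts(t),\qquad R=Y_s-\nabla\Phi(M).
\]

\begin{lemma}\label{local}
We have $\Phi_N^*-\Phi^*\lesssim h^2$. Moreover, there are constants $\delta_0\in(0,1/6)$ and $C_0\ge1$ such that the following hold for every pair with $\tau\le\delta_0$ and $\|R\|\le\tau/\theta$.
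\begin{enumerate}[\rm (a)]
\item $\|M-M^*\|+\|s-s^*\|\lesssim\sqrt\tau+h$, and $W_j:=\sum_{t\in T_j}w_t\ge w_j^*/2$.
\item The function $s$ has a unique minimizer $\xi_j$ on $T_j$. It lies in the relative interior of $F_j$ and satisfies $\|\xi_j-t_j\|\lesssim\sqrt\tau+h$ and $s(\xi_j)\ge-Ch^2$. Also, $s(t)-s(\xi_j)\asymp g_j(t-\xi_j)$ on $T_j$.
\item Put $\rho(t)=\|t-\xi_j\|$ for $t\in T_j$. If $\rho(t)\ge C_0h$, then $s(t)\gtrsim g_j(t-\xi_j)\gtrsim\rho(t)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Move each $t_j$ to a nearest grid point $t_j'$ of $F_j$, and let $M'=\sum_jw_j^*A(t_j')$. Then $\Phi(M')-\Phi^*\le\sum_jw_j^*s^*(t_j')+Ch^2\lesssim h^2$. By convexity,
\[
\Phi(M)-\Phi(M')\le\ip{Y_s-R}{M-M'}\le\tau+C\|R\|.
\]
Thus $M$ lies in a fixed compact sublevel set, on which $\Phi$ is strongly convex. It follows that
\[
\sum w_ts^*(t)+c\|M-M^*\|^2\le\Phi(M)-\Phi^*\lesssim\tau+h^2 .
\]
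This bounds $M-M^*$, and also $s-s^*$ because $s(t)=\tau+\ip{Y_s}{A(t)-M}$. Since $s^*(t)\gtrsim\|t-t_j\|^2$ on $T_j$, it gives $\sum_jW_jA(t_j)=M^*+O(\sqrt\tau+h)$. Affine independence completes (a).

By (a), $s$ is close to $s^*$ in $C^2$. So near $t_j$ it is strongly convex along $F_j$ and increases linearly across $F_j$, while away from the $t_j$ it exceeds a positive constant. The implicit function theorem gives $\xi_j$ and the growth estimate. Positivity of $s$ at a grid point of $F_j$ nearest to $\xi_j$ gives $s(\xi_j)\ge-Ch^2$. This proves (b), and (c) follows.
\end{proof}

\section{IP methods with mesh-independent bounds}\label{sec:upper}

For $\beta\ge1$, let $\psi_\beta$ be a primitive of $x^{-1/\beta}$. For $\eta>0$ consider the barrier subproblem
\begin{equation}\label{barrier}
\min_{w\in\Omega}\ \Phi(\cM(w))-\frac\eta n\sum\psi_\beta(nw_t).
\end{equation}
For $\beta=1$ this is the subproblem of \cite{LP} with barrier parameter $\mu=\eta/n$. For every $\beta$ the barrier has a diagonal Hessian, so the Sherman--Morrison--Woodbury computation of \cite{LP} gives the Newton direction at the same cost.

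Problem \eqref{barrier} has a unique solution $w=w(\eta)$, which is positive. It belongs to a \emph{central pair} $(w,s)$, characterized by
\begin{equation}\label{central}
Y_s=\nabla\Phi(\cM(w)),\qquad nw_t=(\eta/s(t))^\beta .
\end{equation}
Convexity and Jensen's inequality give $\Phi(M)-\Phi_N^*\le\tau\le\eta$, with $\tau=\eta$ if $\beta=1$. The uniform design minimizes the barrier term. Hence all central moment matrices lie in a fixed compact subset of $\cS^m_{++}$, and the functions $s$ are uniformly Lipschitz. As $s$ takes values on both sides of $\eta$, we have $s=\eta+O(1)$.

\medskip
\noindent{\bf Primal IP Method:}
\begin{itemize}
\item[1.] {\bf Start:} Choose $\beta\ge1$, $\eta_0>\eps>0$ and $\gamma\in(0,1)$. Let $w^0$ be the uniform design.
\item[2.] {\bf For} $k=1,2,\ldots$, as long as $\gamma^k\eta_0\ge\eps$, obtain $w^k$ from $w^{k-1}$ by one full Newton step for \eqref{barrier} with $\eta=\gamma^k\eta_0$.
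\end{itemize}

\begin{theorem}\label{upper}
Let $0<\eps\le1/2$, and consider either of the following cases:
\begin{enumerate}[\rm (a)]
\item $d=1$, $\beta=1$ and $L=\min\{\log n,1/\eps\}$;
\item $d\ge1$, $h^2\le\eps$ and $\beta=L=d+1+\log(1/\eps)$.
\end{enumerate}
There are constants $c,C$ such that, with $\eta_0=L^2/c$ and $\gamma=\exp(-c/L^2)$, all iterates are positive. The method stops after at most $CL^2\log(1/\eps)$ steps, at a design $w$ with $\Phi(\cM(w))-\Phi_N^*\le C\eps$.
\end{theorem}

The classical analysis measures relative changes of the weights in the Euclidean norm, which costs a factor $\sqrt n$. We use the maximum norm instead. Put
\[
\Lambda=L,\quad\omega^2=\min\{1,\eta(\eta+h)\}\ \text{ in case (a)};\qquad
\Lambda=\sqrt\beta,\quad\omega^2=\min\{1,\eta\}/\beta\ \text{ in case (b)}.
\]
In both cases $\beta\Lambda^2=L^2$ and $\Lambda\ge\sqrt\beta$.

\begin{lemma}\label{stable}
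Let $(w,s)$ be the central pair for some $\eta\ge\eps$, and let $H=\nabla^2\Phi(M)$. Suppose that $x,r\in\Re^\cX$, $G\in\cS^m$ and $\ell\in\cE$ satisfy
\begin{equation}\label{lin}
\sum w_tx_t=0,\quad Z=\sum w_tx_tA(t),\quad Y_\ell=HZ+G,\quad x_t=r_t-\beta\,\frac{\ell(t)}{s(t)}.
\end{equation}
Then $\|x\|_\eta:=\|x\|_\infty+\|Z\|/\omega\lesssim\Lambda(\|r\|_\infty+\|G\|/\omega)$.
\end{lemma}

\begin{proof}
Assume $\|r\|_\infty\le1$ and $\|G\|\le\omega$, and put $q_t=\ell(t)/s(t)$. The identity $\sum w_tx_t\ell(t)=\ip Z{Y_\ell}$ gives
\begin{equation}\label{energy}
E:=\beta\sum w_ts(t)q_t^2+\|Y_\ell\|^2\lesssim\sum w_t|\ell(t)|+\omega^2 .
\end{equation}
By Cauchy--Schwarz, $\sum w_t|\ell(t)|\le\sqrt{\eta E/\beta}$. Since $\omega^2\lesssim\eta/\beta$, we obtain
\begin{equation}\label{crude}
\|Y_\ell\|^2+\sum w_t|\ell(t)|\lesssim\eta/\beta .
\end{equation}

We claim that $\varsigma:=\min_\cX s\gtrsim\eta$ in case (b), and also in case (a) if $\eta\ge\delta_0$. In case (b), the Lipschitz bound shows that $s\le2\varsigma$ on a fraction $\gtrsim\min\{1,\varsigma\}^d$ of the grid. Summing \eqref{central} gives $\min\{1,\varsigma\}^d(\eta/2\varsigma)^\beta\lesssim1$. If $2\varsigma\le\eta$, then $(\eta/2\varsigma)^{\beta-d}\lesssim\eps^{-d}$, and the choice of $\beta$ proves the claim. In case (a), the Lipschitz bound gives $1=(\eta/n)\sum1/s(t)\gtrsim\eta\log(1+1/\varsigma)$, which proves it for $\eta\ge\delta_0$.

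\emph{Both cases, $\eta\ge\delta_0$.} By \eqref{crude}, $\max_T|\ell|\le\sum w_t|\ell(t)|+C\|Y_\ell\|\lesssim\eta/\sqrt\beta$. So $\|x\|_\infty\lesssim\sqrt\beta$. Also $\|Z\|\lesssim\sum w_t|x_t|\lesssim1$ and $\omega\gtrsim1/\sqrt\beta$, as required.

\emph{Case (b), $\eta<\delta_0$.} The claim and Lemma~\ref{local} give $s\gtrsim\eta+\rho^2$ on $\cX$, because $h^2\le\eta$. Hence $\sum w_t\rho(t)\lesssim\sqrt\eta$. Averaging $\ell$ over $T_j$ and using \eqref{crude} gives $|\ell(\xi_j)|\lesssim\eta/\sqrt\beta$. Therefore $|\ell|\lesssim(\eta+\sqrt\eta\,\rho)/\sqrt\beta\lesssim s/\sqrt\beta$ on $\cX$. Thus $\|x\|_\infty\lesssim\sqrt\beta$, and $\|Z\|\lesssim\|Y_\ell\|+\|G\|\lesssim\omega$.

\emph{Case (a), $\eta<\delta_0$.} Now $w_ts(t)=\mu=\eta/n$. Put $\kappa=\eta+h$ and $L_0=\log(1/\kappa)$, so that $\eta\le\omega\le\kappa$ and $1\le L_0\le L$. The \emph{core} of $T_j$ consists of its grid points with $\rho\le C_1\kappa$, where $C_1\ge C_0$. Outside the cores $w_t\lesssim\mu/\rho^2$, so
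\[
\sum_{\rm outside}w_t\lesssim1/C_1,\qquad\sum_{\rm outside}w_t\rho(t)\lesssim\eta L_0 .
\]
Fix $C_1$ so that each core has weight at least $w_j^*/4$. A core has $O(\kappa n)$ points, so $\sum_{\rm core}w_t|\ell(t)|=\mu\sum_{\rm core}|q_t|\lesssim\omega\sqrt E$. The $w$-average of $\ell$ over a core is therefore $O(\omega\sqrt E)$, and $\ell$ differs from it by $O((\kappa+\rho)\sqrt E)$ on the cell. Hence $\sum w_t|\ell(t)|\lesssim L_0\omega\sqrt E$, and \eqref{energy} yields
\begin{equation}\label{fine}
\sqrt E+\|Z\|\lesssim L_0\omega\lesssim1,\qquad|\ell|\lesssim L_0\kappa(\kappa+\rho).
\end{equation}
It remains to show $|q_t|\lesssim L$. Outside the cores this follows from \eqref{fine}. If $\eta\le h$, it follows everywhere from $\mu q_t^2\le E\lesssim L_0^2\eta h$. Assume $\eta>h$, and let $\varsigma_j$ be the minimum of $s$ on $\cX\cap T_j$.

Suppose $t_j$ is interior, and let $u=\sqrt{\varsigma_j}+h$. On $\gtrsim un$ grid points around $\xi_j$ we have $s\lesssim u^2$. Their weight is $\gtrsim\eta/u$, so $u\gtrsim\eta$. Together with $\varsigma_j\ge\mu\asymp\eta h$, this gives $\varsigma_j\gtrsim\eta^2\asymp\kappa^2$. So $|q_t|\lesssim L_0$ on the core.

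Suppose $t_j$ is an endpoint. Then $s-\varsigma_j\asymp\rho$ on $T_j$, so $q_t=\ell(t_j)/s(t)+O(1)$ there. We now know that $s\gtrsim\rho^2$ on all of $\cX$. By Cauchy--Schwarz, $\sum w_t|x_t|\rho(t)\lesssim1+\sqrt E\lesssim1$. The numbers $X_i=\sum_{t\in T_i}w_tx_t$ thus satisfy $\sum_iX_i=0$ and $\sum_iX_iA(\xi_i)=O(1)$. By affine independence they are bounded. Consequently
\[
1\gtrsim|\ell(t_j)|\sum_{t\in T_j}\frac\mu{s(t)^2}\gtrsim|q_{t_j}|\,\frac\mu{\varsigma_j}(1+\varsigma_jn)=|q_{t_j}|\Big(\frac\mu{\varsigma_j}+\eta\Big).
\]
Finally, $1\lesssim W_j\lesssim\mu/\varsigma_j+\eta\log n$ shows that $\mu/\varsigma_j+\eta\gtrsim\max\{\eps,1/\log n\}=1/L$. Hence $|q_t|\le|q_{t_j}|+C\lesssim L$ on $T_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $(w,s)$ be central for $\eta\ge\eps$. Write a design as $w_t(1+x_t)$ with $\|x\|_\eta\le1/2$, and its Newton iterate as $w_t(1+x_t^+)$. Their moment matrices are $M+Z$ and $M+Z^+$. With $\varphi(x)=(1+x)^{-1/\beta}$, the Newton equations read
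\[
\lambda+\ip{\nabla\Phi(M+Z)+\nabla^2\Phi(M+Z)(Z^+-Z)}{A(t)}=s(t)\big[\varphi(x_t)+\varphi'(x_t)(x_t^+-x_t)\big].
\]
Subtract $s(t)$ and use $|\beta\varphi''|\lesssim1$. We find that $x^+$ satisfies \eqref{lin} with $|r_t|\lesssim|x_t|(|x_t|+|x_t^+|)$ and $\|G\|\lesssim\|Z\|(\|Z\|+\|Z^+\|)$. Since $\omega\le1$, Lemma~\ref{stable} gives
\[
\|x^+\|_\eta\lesssim\Lambda\|x\|_\eta(\|x\|_\eta+\|x^+\|_\eta).
\]
So for a small constant $c_1$, the bound $\|x\|_\eta\le c_1/\Lambda$ implies $\|x^+\|_\eta\le c_1/(4\Lambda)$.

By \eqref{central}, the derivative of $\log w(\eta)$ with respect to $\log\eta$ satisfies \eqref{lin} with $r_t=\beta$ and $G=0$. Its norm is $O(\beta\Lambda)$. Replacing $\eta$ by $\gamma\eta$ therefore moves the center by $O(c/\Lambda)$ and changes $\omega$ by a factor $1+O(c)$. For small $c$, an error $c_1/(4\Lambda)$ at $\eta$ becomes an error at most $c_1/\Lambda$ at $\gamma\eta$.

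At the start, $nw_t(\eta_0)=1+O(\beta/\eta_0)$, so the error of $w^0$ is $O(\beta^{3/2}/\eta_0)=O(c/\Lambda)$. By induction, every iterate has error at most $c_1/(4\Lambda)$, and in particular is positive. At the last one $\eta\le2\eps$ and
\[
\Phi(M+Z)-\Phi(M)=\sum w_ts(t)x_t+O(\|Z\|^2)\lesssim\eta .
\]
The number of steps is at most $c^{-1}L^2\log(\eta_0/\eps)\lesssim L^2\log(1/\eps)$.
\end{proof}

\section{IP methods with the logarithmic barrier for several factors}\label{sec:lower}

In this section $d\ge2$ and $\beta=1$. On $\cL=\{\ell\in\cE:\ell(t_j)=0\text{ for all }j\}$, the form $\ip\ell{\ell'}_*=\ip{Y_\ell}{H_*^{-1}Y_{\ell'}}$ is an inner product. For $\ell\in\cL$, the ratio $\ell/s^*$ is $O(\|t-t_j\|^{-1})$ on $T_j$, and hence integrable. So there is a unique $\ell^*\in\cL$ with
\begin{equation}\label{drift}
\ip{\ell^*}\ell_*=\int_T\frac{\ell(t)}{s^*(t)}\,dt\qquad\text{for all }\ell\in\cL .
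\end{equation}
We say that the problem \emph{has drift} if $\nabla'\ell^*(t_j)\ne0$ for some $j$.

For a pair $(w,s)$ put
\[
\pi_t=w_ts(t),\qquad\mu=\tau/n,\qquad P=n\max_t\pi_t\ \ge\tau .
\]
The wide neighborhood $\cN(\theta)$ consists of the pairs with $\pi_t\ge\theta\mu$ for all $t$ and $\|R\|\le\tau/\theta$. The following scheme has the form of the usual short-step and long-step methods (see \cite{Wri}). The constant $\theta$ may be arbitrarily small.

\medskip
\noindent{\bf Primal-Dual IP Method:}
\begin{itemize}
\item[1.] {\bf Start:} Choose a pair in $\cN(\theta)$ with $\tau\ge\theta$ and $P\le1/\theta$.
\item[2.] Choose $\sigma\in[\theta,1]$ and solve the Newton system
\[
\sum\Delta w_t=0,\quad Y_{\Delta s}=\nabla^2\Phi(M)\cM(\Delta w)-R,\quad s(t)\Delta w_t+w_t\Delta s(t)=\sigma\mu-\pi_t .
\]
\item[3.] Choose $\alpha\in(0,1]$ so that $(w+\alpha\Delta w,s+\alpha\Delta s)$ lies in $\cN(\theta)$ and has gap in $[\theta\tau,\tau]$. Move to this pair and return to step 2.
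\end{itemize}

Any sequence obtained in this way is a \emph{run}. The choices of $\sigma$ and $\alpha$ may use any information, including the solution. Put $\Gamma=\log n$ if $d=2$ and some $t_j$ is interior to $T$, and $\Gamma=1$ otherwise. Our main result is the following.

\begin{theorem}\label{lower}
Suppose that $d\ge2$ and the problem has drift, and let $\theta\in(0,1)$. There are constants $c,C$ such that the following hold with $\eps_n=c\,\Gamma^{-C}$ for all large $N$.
\begin{enumerate}[\rm (a)]
\item Every run needs at least $\eps_nN$ iterations to reduce the gap to $\eps_n$.
\item Consider a polygonal path in $\Omega$ from the uniform design to a design with criterion value at most $\Phi^*+\eps_n$. Suppose that for each of its points $v$ there is an $\eta>0$ with $\theta\le v_t/w_t(\eta)\le1/\theta$ for all $t$. Then the path has at least $\eps_nN$ segments.
\end{enumerate}
\end{theorem}

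Let $\bar\alpha$ be the largest number such that all $\alpha\in(0,\bar\alpha]$ are allowed in step 3. We call a run \emph{long-step} if $\sigma\le1-\theta$ and $\theta\bar\alpha\le\alpha\le\bar\alpha$ in every iteration. Such runs can be much slower still.

\begin{theorem}\label{long}
Suppose that $d\ge4$, the problem has drift, $F_1$ is an edge, and all other $t_j$ are vertices. There is a constant $c$ such that, for all large $N$, every long-step run needs at least $c\,n^{1/2+1/d}$ iterations to reduce the gap to $c$.
\end{theorem}

\begin{remark}
\begin{enumerate}[\rm (a)]
\item The bounds also apply to the error in the criterion. Indeed, a pair in $\cN(\theta)$ with $\Phi(M)\le\Phi^*+1$ has $s\lesssim1+\tau$. Hence $\Phi(M)-\Phi^*\ge\sum w_ts^*(t)\gtrsim\min\{\tau,1\}$.
\item Drift is the typical case. Suppose that some component of $\ell\mapsto\nabla'\ell(t_j)$ is nonzero on $\cL$, and let $\ell_0\in\cL$ represent it. Its value at $\ell^*$ is $\int_T\ell_0/s^*$. The integrand is unbounded near $t_j$, hence nonconstant. So if the integral vanishes, an arbitrarily small reparametrization of $T$ away from the support makes it nonzero.
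\end{enumerate}
\end{remark}

\subsection{Concentration and displacement of the weights}

For a pair as in Lemma~\ref{local}, call a grid point \emph{far} if $\rho(t)\ge C_0h$, and \emph{near} otherwise. There are $O(1)$ near points. We use two lattice estimates:
\begin{equation}\label{lattice}
\frac1n\sum_{\rm far}\frac1{s(t)}\lesssim\Gamma,\qquad
\sum_{\rm far}\frac{a_t}{\rho(t)}\lesssim\Big(n\max_ta_t\sum a_t\Big)^{1/2}\quad(a_t\ge0).
\end{equation}
The first follows from $s\gtrsim\rho^2$, except in boundary cells for $d=2$. There we use $s\gtrsim g_j$. A vertex cell has $s\gtrsim\rho$. In an edge cell, the edge contributes $O(1)$ and the row at distance $ih$ contributes $O(\sqrt{h/i})$. For the second estimate, the points with $\rho\le u\le1$ contribute $O(un\max_ta_t)$ and the others at most $\sum a_t/u$. It remains to optimize $u$.

\begin{lemma}\label{conc}
Let $(w,s)\in\cN(\theta)$, with $P\Gamma$ below a small constant. Then the far points have total weight $O(P\Gamma)$, and each $T_j$ contains a near point $o_j$ with $w_{o_j}\gtrsim1$. Moreover,
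\[
|s(\xi_j)|\lesssim h^2,\qquad\|M-M^*\|\lesssim h+\sqrt{\tau P}.
\]
\end{lemma}

\begin{proof}
The first two claims follow from $w_t\le P/(ns(t))$, \eqref{lattice} and $W_j\ge w_j^*/2$. They give $-Ch^2\le s(\xi_j)\le s(o_j)\lesssim1/n\le h^2$.

Put $u=h+\sqrt{\tau P}$ and $\tilde M=\sum_jW_jA(\xi_j)$. By \eqref{lattice}, $\|\tilde M-M\|\lesssim\sum w_t\rho(t)\lesssim u$. Since $s^*\ge0$ and $s(t_j)\ge s(\xi_j)$,
\[
\ip{Y_s-Y^*}{\tilde M-M^*}=\sum_jW_j(s-s^*)(\xi_j)-\sum_jw_j^*s(t_j)\le Ch^2 .
\]
Strong convexity and $\|R\|\lesssim\tau\le u$ now give $\|M-M^*\|^2\lesssim u^2+u\|M-M^*\|$.
\end{proof}

Call a pair in $\cN(\theta)$ \emph{$\delta$-settled} if
\[
P\Gamma\le\delta,\qquad h\le\tau^2,\qquad\|R\|\le\delta\tau,
\]
and $\pi_t\le(1+\delta)\mu$ outside a set $B$ of at most $\tau^3n$ grid points.

\begin{lemma}\label{average}
Consider a sequence of $\delta$-settled pairs with $\delta\to0$. Along it let $\ell'\to\ell\in\cL$, where $\ell'\in\cE$ and $\ell'(\xi_j)=O(h)$ for all $j$. Then
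\[
\frac1n\sum_{\rm far}\frac{\ell'(t)}{s(t)}\to\int_T\frac\ell{s^*},\qquad
\frac1\tau\sum_{\rm far}w_t\ell'(t)\to\int_T\frac\ell{s^*}.
\]
\end{lemma}

\begin{proof}
At far points $|\ell'/s|\lesssim1/\rho$. So the points with $\rho\le u$ contribute $O(u)$ to the first sum, while elsewhere the integrand converges uniformly. This proves the first limit.

The two expressions differ by $O(\tau^{-1}\sum_{\rm far}|\pi_t-\mu|/\rho(t))$. On $B$, the numbers $|\pi_t-\mu|$ are at most $1/n$ and have sum at most $\tau^3$. Off $B$ they are at most $\mu$, and $\sum|\pi_t-\mu|=2\sum(\pi_t-\mu)_+\le2\delta\tau+2\tau^3$. By \eqref{lattice}, both parts are $o(1)$.
\end{proof}

\begin{lemma}\label{displace}
If the problem has drift, there is a $\delta>0$ such that every $\delta$-settled pair satisfies $\max_j\|\xi_j-t_j\|\ge\delta\tau$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of $\delta$-settled pairs with $\delta\to0$ and $\xi_j-t_j=o(\tau)$. Let $\hat\ell=(s-s^*)/\tau$. Since $s(\xi_j)=O(h^2)$ and $\nabla's(\xi_j)=0$,
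\begin{equation}\label{flat}
\hat\ell(t_j)\to0,\qquad\nabla'\hat\ell(t_j)\to0 .
\end{equation}
By Lemma~\ref{conc}, $\|M-M^*\|^2=o(\tau)$. Hence $\tau Y_{\hat\ell}=H_*(M-M^*)+o(\tau)$.

Let $\ell\in\cL$. By affine independence there is an $\ell'=\ell+o(\tau)$ that vanishes at all $\xi_j$. The near points contribute $O(h)=o(\tau)$ to $\sum w_t\ell'(t)$. So Lemma~\ref{average} gives
\[
\ip{Y_\ell}{H_*^{-1}Y_{\hat\ell}}=\frac1\tau\sum w_t\ell(t)+o(1)\to\int_T\frac\ell{s^*}=\ip\ell{\ell^*}_* .
\]
These functionals of $\hat\ell$, together with the values $\hat\ell(t_j)$, determine $\hat\ell$. Therefore $\hat\ell\to\ell^*$, and \eqref{flat} contradicts the presence of drift.
\end{proof}

\subsection{Behavior of the iterates}

In a wide neighborhood, unequal products $\pi_t$ might cancel the drift. The next lemma shows that the Newton steps equalize the products, whatever the stepsizes. Fix $\nu\in(0,\theta/4]$ with $(\theta/2)^{2\nu}\ge1/2$.

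\begin{lemma}\label{dyn}
Let $\delta>0$. Put $\btau=\bar c\,\Gamma^{-1/\nu^2}$, with $\bar c$ sufficiently small in terms of $\delta$, and let $N$ be sufficiently large in terms of $\bar c$. Then every run has the following properties.
\begin{enumerate}[\rm (a)]
\item Once $\tau\le\btau$, each $\xi_j$ moves by at most $2C_0h$ per iteration.
\item Among the first $n^{4/5}$ iterates, those with $\btau^3\le\tau\le\btau$ are $\delta$-settled, with a common set $B$. If always $\sigma\le1-\theta$, then $|B|$ is bounded in terms of $\btau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We mark the next iterate by $+$. Put $q_t=\Delta s(t)/s(t)$ and $r_t=\sigma\mu/\pi_t-1$. Then $|r_t|\le1/\theta$ and $\Delta w_t=w_t(r_t-q_t)$. Thus
\begin{equation}\label{step}
\pi_t^+=(1-\alpha)\pi_t+\alpha\sigma\mu+\alpha^2\pi_tq_t(r_t-q_t),\qquad
\frac{w_t^+}{w_t}+\frac{s^+(t)}{s(t)}=2+\alpha r_t .
\end{equation}
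In particular $w_t^+\lesssim w_t$. Note also that
\begin{equation}\label{qr}
q_t(r_t-q_t)\le\min\{r_t^2/4,\ |q_tr_t|\}.
\end{equation}
With $\Delta M=\cM(\Delta w)$, we have $\sum\pi_tq_t(r_t-q_t)=\ip{\Delta M}{\nabla^2\Phi(M)\Delta M-R}$. The left side is at most $C\tau$. For small $\tau$, the right side is at least $c\|\Delta M\|^2-C\tau^2$. Hence, for small $\tau$,
\begin{gather}
\|\Delta M\|^2+\|Y_{\Delta s}\|^2+\sum\pi_tq_t^2\lesssim\tau,\label{dir}\\
\tau^+\ge(1-\alpha+\alpha\sigma-C\alpha\tau)\tau\ge(1-\alpha+\alpha\theta/2)\tau .\label{gap}
\end{gather}

\emph{Concentration.} Since $\pi_tr_t^2\le\pi_t+\mu/\theta$, relations \eqref{step} and \eqref{qr} give $P^+\le(1-3\alpha/4)P+C\alpha\tau$ at every iteration. So $P\lesssim1$ throughout. For small $\tau$, \eqref{gap} and concavity give $(\tau^+)^{2\nu}\ge(1-\alpha/2)\tau^{2\nu}$. As $\tau^+\ge\theta\tau$ always holds, induction yields
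\[
P\lesssim\tau^{2\nu}.
\]
Let $\tau_1=c_1\Gamma^{-1/(2\nu)}$, with $c_1$ small. From the first iterate with $\tau\le\tau_1$ onward, we have $P\Gamma\le\delta$ and Lemma~\ref{conc} applies. We consider only these iterates from now on. Because $w^+\lesssim w$, the point $o_j^+$ had weight $\gtrsim1$ before the step, so it was already near. This gives $\|\xi_j^+-\xi_j\|\le2C_0h$ and proves (a).

\emph{Equalization.} At $\xi_j$, the function $\alpha\Delta s=s^+-s$ has value $O(h^2)$, and its gradient along $F_j$ is $O(h)$. By \eqref{dir}, its first and second derivatives are $O(\sqrt\tau)$ everywhere. Hence $|\alpha\Delta s(t)|\lesssim h^2+h\rho(t)+\sqrt\tau\,g_j(t-\xi_j)$ on $T_j$. It follows that $|\alpha q_t|\lesssim\sqrt\tau$ when $\rho(t)\ge h/\sqrt\tau$.

Let $B$ be the union of the sets $\{t\in\cX:\rho(t)<h/\sqrt\tau\}$ over those of the first $n^{4/5}$ iterations with $\btau^3\le\tau\le\tau_1$ and $\alpha>\sqrt\tau$. Then $|B|\lesssim n^{4/5}\btau^{-3d/2}$. For large $N$ we have $|B|\le\btau^9n$ and $h\le\btau^6$. For $t\notin B$ and the iterations with $\btau^3\le\tau\le\tau_1$ among the first $n^{4/5}$, one of the two bounds in \eqref{qr} gives $\alpha^2q_t(r_t-q_t)\le C\alpha\sqrt\tau$. By \eqref{step} and \eqref{gap}, $X=(n\pi_t-\tau)_+$ therefore satisfies
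\begin{equation}\label{rec}
X^+\le(1-\alpha+\alpha\theta/8)X+C\alpha\tau^{1+\nu}.
\end{equation}

Next, $R^+=(1-\alpha)R+O(\alpha^2\|\Delta M\|^2)$. Lemma~\ref{conc} gives $\alpha\|\Delta M\|=\|M^+-M\|\lesssim\tau^{1/2+\nu}$. With \eqref{dir} this yields $\alpha^2\|\Delta M\|^2\lesssim\alpha\tau^{1+\nu}$. So \eqref{rec} also holds for $X=\|R\|$.

By \eqref{gap} and Bernoulli's inequality, $(\tau^+)^{1+\nu}\ge(1-\alpha+\alpha\theta/4)\tau^{1+\nu}$. At the first iterate considered, $X\lesssim1$ and $\tau\ge\theta\tau_1$. Induction gives $X\lesssim\tau_1^{-2}\tau^{1+\nu}$ for both choices of $X$. Hence $X\le\delta\tau$ once $\tau\le\btau$, and these iterates are $\delta$-settled.

Finally, if $\sigma\le1-\theta$, the bound on $\alpha^2\|\Delta M\|^2$ gives $\tau^+\le(1-\alpha\theta/2)\tau$. The number of iterations that contribute to $B$ is then bounded in terms of $\btau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
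Take $\delta$ from Lemma~\ref{displace} and $\btau$ from Lemma~\ref{dyn}, with $\bar c$ small. Put $\eps_n=\btau^3$.

Suppose that a run reaches gap $\eps_n$ within $N$ iterations. Its first iterate with $\tau\le\btau$ has $\tau\ge\theta\btau$ and is $\delta$-settled. There, some $\xi_j$ is at distance at least $\delta\theta\btau$ from $t_j$. At the end, this distance is $O(\btau^{3/2}+h)$ by Lemma~\ref{local}. By Lemma~\ref{dyn}(a), the run has taken $\gtrsim\btau N$ iterations. This proves (a).

For (b), put $V(v)=\sum v_ts^*(t)\le\Phi(\cM(v))-\Phi^*$. Central pairs have $s\le\eta+C$, so $\min\{\eta,1\}\lesssim V(w(\eta))\lesssim\eta+h^2$. The same bounds hold for each point of the path and its parameter $\eta$. The path starts with $V\gtrsim1$ and ends with $V\le\btau^3$. Discard the part before the last point with $V=\btau$. Then $\eta\asymp\btau$ at the start, $\eta\lesssim\btau$ throughout, and $\eta\lesssim\btau^3$ at the end.

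Central pairs have $\pi_t=\mu$, $P=\eta$ and $R=0$, so the initial one is $\delta$-settled. As in (a), some $\xi_j$ must travel a distance $\gtrsim\btau$. Now consider one segment. The points $o_j$ of the central pairs for its two ends both have weight $\gtrsim1$ at its midpoint. Hence both are near for the central pair of the midpoint. So $\xi_j$ moves by at most $4C_0h$ per segment, which proves (b).
\end{proof}

\section{Application to classical regression models}\label{sec:ex}

Let $1\le k\le d$ and $b>1$. On the box $[0,b]^k\times[0,1]^{d-k}$, rescaled to $T$, consider the D-criterion for
\begin{equation}\label{model}
A(u)=x(u)x(u)^T,\qquad x(u)=e^{-(u_1+\cdots+u_d)}(1,u_1,\ldots,u_k)^T .
\end{equation}
For $k=d$ this is first-order Poisson regression with all slopes equal to $-2$. Its optimal design was found in \cite{RWLE}. For $k=1$ it is, up to a sign, the linearization of the exponential decay model $\vartheta_1\exp(-\vartheta_2u_1-u_2-\cdots-u_d)$ at $\vartheta=(1,1)$.

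\begin{proposition}\label{example}
Model \eqref{model} satisfies Assumptions~\ref{A1} and~\ref{A2}. Its support consists of the origin and the first $k$ unit vectors. If $d\ge2$, it has drift for all $b>1$ with at most one exception.
\end{proposition}

\begin{proof}
Assumption~\ref{A1} is clear. Put $U=u_1+\cdots+u_d$ and $V=u_1+\cdots+u_k$. The problem is invariant under linear changes of the parameters, so we may replace $x$ by the vector $v$ with entries
\[
v_0=(1-V)e^{-U},\qquad v_i=u_ie^{1-U}\quad(1\le i\le k).
\]
At the $m=k+1$ stated points, $v$ runs through the standard basis. Equal weights on them give $M=I/m$ and the slack function $m(1-\|v\|^2)$. We have
\[
\|v\|^2=e^{-2U}\Big(e^{2V}-\chi(V)-2e^2\sum_{i<l\le k}u_iu_l\Big),\qquad\chi(V)=e^{2V}-(1-V)^2-e^2V^2 .
\]
Here $\chi(0)=\chi(1)=\chi'(1)=0$, $\chi'(0)=4$ and $\chi''(1)=2e^2-2$. Since $\chi'''>0$, there are no other zeros. So $\|v\|\le1$, with equality only at the stated points, and the design is optimal. The derivative conditions of Assumption~\ref{A2} follow from the same formula.

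Now $H_*$ is $m^2$ times the identity. Write $\ell^*=(\lambda,Y)$, so that $Y_{ii}=-\lambda$. Testing \eqref{drift} with $\ell=2v_0v_1$ shows that $Y_{01}$ is a positive multiple of
\[
\mathcal I(b)=\int_{[0,b]^k\times[0,1]^{d-k}}\frac{v_0v_1}{1-\|v\|^2}\,du .
\]
On the $u_1$-axis, $\ell^*=\lambda(1-\|v\|^2)+2Y_{01}v_0v_1$. Its derivative at $u_1=1$ is $-2Y_{01}/e$. So there is drift whenever $\mathcal I(b)\ne0$. Increasing $b$ adds only points with $V>1$, where the integrand is negative almost everywhere. Hence $\mathcal I$ is strictly decreasing.
\end{proof}

For $d\ge2$ all these support points lie on the boundary, so $\Gamma=1$. Theorems~\ref{lower} and~\ref{long} give the following.

\begin{corollary}\label{cor}
For all $b>1$ with at most one exception, and for every $\theta$, there is an $\eps>0$ independent of $n$ for which the following hold.
\begin{enumerate}[\rm (a)]
\item For Poisson regression with $d\ge2$ factors, every run needs $\Omega(n^{1/d})$ iterations to reach gap $\eps$. With two factors this is $\Omega(\sqrt n)$.
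\item For the exponential decay model with four factors, every long-step run needs $\Omega(n^{3/4})$ iterations to reach gap $\eps$.
\end{enumerate}
\end{corollary}

The exceptional value of $b$ may depend on the model. On these problems, the average of the first $O(\eps^{-1}\log n)$ iterates of the multiplicative algorithm is $\eps$-optimal \cite{CCLY}. At a fixed small accuracy and on fine grids, that algorithm is therefore faster than logarithmic path following by a power of $n$. The method of Theorem~\ref{upper}(b) has a better bound than both.

\section{Concluding remarks}\label{sec:con}

For regular design problems, the logarithmic barrier is mesh independent with one factor and typically mesh dependent with more. The factor $\sqrt n$ in the classical bounds is already attained by two-factor Poisson regression on a square grid. A power barrier removes the dependence and leaves the cost of a step unchanged.

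Three limits of these results should be noted. First, the implementation in \cite{LP} halves the barrier parameter and takes damped primal steps, which need not stay near the central path. Theorem~\ref{upper}(a) reduces the parameter more slowly, and Theorem~\ref{lower}(b) applies only to paths that stay near the central path. Neither settles the step count of that implementation. Second, we do not claim that $n^{1/d}$ is the exact order for $d\ge3$. Third, we have assumed a nonsingular optimal moment matrix and a positive definite Hessian, which excludes non-square $K$.

\section*{Appendix}

This appendix proves Theorem~\ref{long}. The idea is that whenever the pile on the edge passes to a new grid point, that point is driven to the boundary of $\cN(\theta)$ and holds up the method for $\Omega(\sqrt n)$ iterations.

\begin{proof}
We keep the notation of Lemma~\ref{dyn} and its proof. We choose a large constant $D$, then a small $\delta$, then $\btau$, and finally a large $N$. Since $\Gamma=1$, the number $\btau$ does not depend on $N$. We may assume that the gap falls below $\btau^3$ within $n^{4/5}$ iterations. The iterates with $\btau^3\le\tau\le\btau$ are then $\delta$-settled, and $|B|$ is bounded independently of $N$.

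Call such an iterate \emph{critical} for a grid point $u\in T_1\setminus B$ if
\[
1\le z\le D,\qquad\text{where }z=w_uh/\sqrt\mu .
\]

\emph{Step 1: the direction at a critical iterate.} We claim that, with constants depending on $D$ but not on $\delta$,
\begin{equation}\label{claim}
|q_t|\lesssim\sqrt\tau\,N\quad(t\ne u),\qquad|q_u|\gtrsim\sqrt{\tau n}.
\end{equation}
Since $d\ge4$, we have $\sqrt\mu\le n^{-1/2}\le h^2$. Also $\pi_u\asymp\mu$. Hence $w_u\lesssim h$, so $u\ne o_1$, and
\[
s(u)\asymp h\sqrt\mu\le h^3,\qquad s(o_j)\lesssim1/n\le h^4 .
\]
Grid points of $T_j$ off $F_j$ have $s\gtrsim h$. So $o_j=t_j$ for $j>1$, and $u,o_1$ are near points of the edge. Along the edge, $s$ is strongly convex around $\xi_1$ and positive on the grid. This forces $u$ and $o_1$ to be adjacent, and $s\gtrsim h^2$ at the other grid points of the edge. Thus all \emph{ordinary} points, meaning those other than $u$ and the $o_j$, satisfy $s\gtrsim(\rho+h)^2$. In particular, an iterate is critical for at most one $u$.

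By \eqref{dir}, $|q_t|\lesssim\sqrt n$ for all $t$. So $|\Delta s(o_j)|\lesssim h^2$, and therefore $|\Delta s|\lesssim\sqrt\tau(\rho+h)$. This gives the first bound in \eqref{claim} at ordinary points. It also gives $w_u|q_u|\lesssim\sqrt\tau N$. The sum of $|\Delta w_t|$ over all points other than the $o_j$ is thus $O(\sqrt\tau N)$. Since $\sum\Delta w_t=0$ and $\Delta M=O(1)$, affine independence gives the same bound for $\Delta w_{o_j}$, and hence for $q_{o_j}$.

For the second bound, take any sequence of critical iterates with $\delta\to0$, and put $\hat\ell=\Delta s/((\sigma-1)\tau)$. Let $\partial$ be the derivative along the edge at $t_1$, and $\partial_h$ the difference quotient between $o_1$ and $u$. Then $\partial_h\to\partial$ as functionals on $\cE$. For each $\ell$ in a basis of $\cL$, choose $\ell'\to\ell$ vanishing at all $o_j$. The Newton system gives
\[
\ip{Y_{\ell'}}{\nabla^2\Phi(M)^{-1}(Y_{\Delta s}+R)}=\sum(\sigma\mu-\pi_t)\frac{\ell'(t)}{s(t)}-\sum\pi_t\frac{\Delta s(t)\ell'(t)}{s(t)^2}.
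\]
In the first sum, the near points contribute $O(h^2)$. By Lemma~\ref{average}, the far points contribute $(\sigma-1)\tau\ip\ell{\ell^*}_*+o(\tau)$. In the second sum, the ordinary points contribute at most
\[
C\sqrt\tau\sum\frac{\pi_t}{(\rho(t)+h)^2}\lesssim\sqrt\tau\big(\tau+(|B|/n)^{1-2/d}\big)=o(\tau).
\]
The point $u$ contributes $\zeta\,\partial_h\Delta s\,\partial_h\ell'+O(h)$, where $\zeta=w_u^2h^2/\pi_u\le D^2/\theta$. Recalling $h\le\tau^2$ and $\sigma\le1-\theta$, we obtain
\[
\hat\ell(o_j)=o(1),\qquad\ip{Y_{\ell'}}{\nabla^2\Phi(M)^{-1}Y_{\hat\ell}}+\zeta\,\partial_h\hat\ell\,\partial_h\ell'=\ip\ell{\ell^*}_*+o(1).
\]
Pass to a subsequence on which $\zeta\to\zeta_\infty\ge0$. This square linear system then tends to a nonsingular one. So $\hat\ell\to\ell_\infty\in\cL$, where
\[
\ip\ell{\ell_\infty}_*+\zeta_\infty\,\partial\ell_\infty\,\partial\ell=\ip\ell{\ell^*}_*\qquad(\ell\in\cL).
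\]
Taking for $\ell$ the representative $\ell_0$ of $\partial$ gives $(1+\zeta_\infty\ip{\ell_0}{\ell_0}_*)\,\partial\ell_\infty=\partial\ell^*\ne0$. Hence $|\Delta s(u)|\gtrsim\tau h$ for all small $\delta$. Dividing by $s(u)$ proves \eqref{claim}.

\emph{Step 2: the stepsize at a critical iterate.} Put $Q=|q_u|$. Positivity of $w_u$ and $s(u)$ forces $\bar\alpha\le2/Q$. For $0<\alpha\le2/Q$, \eqref{dir} gives
\[
\tau^+=(1-\alpha+\alpha\sigma+O(\alpha^2))\tau,\qquad\|R^+\|\le(1-\alpha)\tau/\theta+O(\alpha^2\tau).
\]
For $t\ne u$, \eqref{claim} and $N^2\le\sqrt n$ give $\alpha(1+q_t^2)\lesssim\sqrt\tau$. By \eqref{step}, for small $\delta$,
\[
\pi_t^+\ge(1-\alpha-C\alpha\sqrt\tau)\theta\mu+\alpha\sigma\mu>\theta\mu^+ .
\]
So all requirements of step 3 of the method hold strictly, except possibly the one at $u$. Therefore $\bar\alpha$ is determined by $\pi_u^+=\theta\mu^+$.

Let $y=\pi_u/\mu-\theta\in[0,2]$ and $x=\alpha Q\le2$. From here on, constants do not depend on $D$. By \eqref{step},
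\begin{equation}\label{margin}
y^+=y-(y+\theta)x^2+O(x/Q),\qquad\log(z^+/z)\le Cx .
\end{equation}
At $\alpha=\bar\alpha$ we have $y^+=0$. Since the step taken is at least $\theta\bar\alpha$, it satisfies $y\lesssim x^2+Q^{-2}$. Also $0\le y^+\le y-\theta x^2/2+CQ^{-2}$. Together these give
\[
y^+\le(1-c)y+CQ^{-2},\qquad x^2\lesssim y+Q^{-2}.
\]
By \eqref{claim}, $Q\ge Q_0$, where $Q_0/\sqrt n$ is positive and independent of $N$. Over $l$ consecutive iterates critical for $u$, the numbers $x$ therefore sum to at most $C(1+l/Q_0)$.

At every iteration of the run $z^+\le C_2z$, because $w^+\lesssim w$ and $\mu^+\ge\theta\mu$. So if $z$ passes from below $1$ to above $D$, there is a block of $l$ consecutive critical iterates over which $\log z$ grows by at least $\log(D/C_2)$. By \eqref{margin}, $\log(D/C_2)\le C_3(1+l/Q_0)$. We fix $D=C_2e^{2C_3}$, which gives $l\ge Q_0$.

\emph{Step 3: counting.} As in the proof of Theorem~\ref{lower}, while $\btau^3\le\tau\le\btau$ some $\xi_j$ travels a distance $\gtrsim\btau$ in steps of length $O(h)$. Here $j=1$, since the other $\xi_j$ are vertices. So $\gtrsim\btau N$ distinct grid points serve as $o_1$. Discard those in $B$ and those that are near at the first of these iterates. Only boundedly many are lost. Each remaining point $u$ starts with $z\lesssim\sqrt\mu/h\le h$, and has $z\gtrsim1/h$ when it serves as $o_1$. By Step 2, at least $Q_0$ iterates are critical for it. The total number of iterations is thus $\gtrsim\btau NQ_0$, which is a constant multiple of $n^{1/2+1/d}$.
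\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABGJ} X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.} 2 (2018), 140--178.
\bibitem{CCLY} M. B. Cohen, B. Cousins, Y. T. Lee and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. \emph{Proc. COLT}, 2019.
\bibitem{DNT} A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds. \emph{Math. Program.} 113 (2008), 1--14.
\bibitem{LM} S. W. Lang and J. H. McClellan. Multidimensional MEM spectral estimation. \emph{IEEE Trans. Acoust. Speech Signal Process.} 30 (1982), 880--887.
\bibitem{LS} Y. T. Lee and A. Sidford. Path finding methods for linear programming. \emph{Proc. FOCS}, 2014.
\bibitem{LP} Z. Lu and T. K. Pong. Computing optimal experimental designs via interior point method. \emph{SIAM J. Matrix Anal. Appl.} 34 (2013), 1556--1580. arXiv:1009.1909.
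\bibitem{PH} I. P. A. Papadopoulos and M. Hinterm\"uller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.
\bibitem{Pow} M. J. D. Powell. On the number of iterations of Karmarkar's algorithm for linear programming. \emph{Math. Program.} 62 (1993), 153--197.
\bibitem{RKL} A. Ringh, J. Karlsson and A. Lindquist. Multidimensional rational covariance extension with applications to spectral estimation and image compression. \emph{SIAM J. Control Optim.} 54 (2016), 1950--1982.
\bibitem{RWLE} K. G. Russell, D. C. Woods, S. M. Lewis and J. A. Eccleston. D-optimal designs for Poisson regression models. \emph{Statist. Sinica} 19 (2009), 721--730.
\bibitem{Sch} A. Schiela. Barrier methods for optimal control problems with state constraints. \emph{SIAM J. Optim.} 20 (2009), 1002--1031.
\bibitem{STT} S. D. Silvey, D. M. Titterington and B. Torsney. An algorithm for optimal designs on a finite design space. \emph{Comm. Statist. Theory Methods} 7 (1978), 1379--1389.
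\bibitem{Todd} M. J. Todd. Interior-point algorithms for semi-infinite programming. \emph{Math. Program.} 65 (1994), 217--245.
\bibitem{TY} M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. \emph{Ann. Oper. Res.} 62 (1996), 233--252.
\bibitem{TT} L. Tun\c{c}el and M. J. Todd. Asymptotic behavior of interior-point methods: a view from semi-infinite programming. \emph{Math. Oper. Res.} 21 (1996), 354--381.
\bibitem{Vai} P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.} 73 (1996), 291--341.
\bibitem{VBW} L. Vandenberghe, S. Boyd and S.-P. Wu. Determinant maximization with linear matrix inequality constraints. \emph{SIAM J. Matrix Anal. Appl.} 19 (1998), 499--533.
\bibitem{Van} R. J. Vanderbei. Affine-scaling trajectories associated with a semi-infinite linear program. \emph{Math. Oper. Res.} 20 (1995), 163--174.
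\bibitem{Wri} S. J. Wright. \emph{Primal-Dual Interior-Point Methods}. SIAM, 1997.
\bibitem{Yu} Y. Yu. Monotonic convergence of a general algorithm for computing optimal designs. \emph{Ann. Statist.} 38 (2010), 1593--1606.
\end{thebibliography}

\end{document}
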